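\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M_{\bar v}}
\newcommand{\Th}{\hat{\mathcal T}}
\newcommand{\vbar}{\bar v}
\newcommand{\ee}{\mathrm e}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle_P}

\title{\bfseries A Short Proof of Input-to-State Stability on a
Contracting Tube for Residual-Corrected KKL Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berin-Costain, Liu, and Morris proved an input-to-state stability (ISS)
theorem for residual-corrected Kazantzis--Kravaris--Luenberger (KKL)
observers. It applies when the observer starts in a tube on which its
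dynamics contract, the reconstruction maps invert the encoder exactly, the
output reconstruction has bounded sensitivity, and the noise forcing is
smaller than the contraction rate times the tube radius. In this paper, we
give a shorter proof with the same constants. We consider the amount by
which the latent error exceeds its expected bound. One integration along a
ray shows that this excess grows at most in proportion to itself, so it
stays at zero. The error bound and the invariance of the tube follow
together, without Dini derivatives, a comparison lemma, or an exit-time
argument. The proof also permits equality in the condition on the noise.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a Kazantzis--Kravaris--Luenberger (KKL) observer, the measured output of
a nonlinear system drives a contracting filter. The filter state tracks an
encoded copy of the system state, which is then decoded
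\cite{kazantzis1998,andrieu2006}. The encoder has to solve a partial
differential equation, and a learned encoder leaves a residual that biases
the estimate \cite{niazi2026}. Berin-Costain, Liu, and Morris \cite{blm2026}
cancel this bias by feeding the residual back through an exact neural left
inverse, a correction that goes back to Andrieu and Praly
\cite{andrieu2006}. Their main result \cite[Thm.~2]{blm2026} is an
input-to-state stability (ISS) estimate on a tube where the corrected
dynamics contract.

Their proof takes the usual route of contraction analysis. It derives a
differential inequality for the norm of the error, extends it by a Dini
derivative to the times when the error vanishes, and applies a comparison
lemma. The inequality is available only inside the tube, so a further
argument must show that the error stays there.

In this paper, we use contraction only up to the radius $u(t)$ that the
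error $e(t)$ is expected to respect. This radius is given by a formula and
visibly never exceeds that of the tube. Contraction can therefore be used
before the error is known to lie in the tube. On the rest of the segment
from $0$ to $e(t)$, any bound $K$ on the Jacobian suffices. The excess
$d=\norm{e}_P-u$ then satisfies $d(0)=0$, and $\dot d\le Kd$ almost
everywhere on $\{d>0\}$, which forces $d\le0$. The contributions are as
follows:
\begin{enumerate}
\item We obtain all conclusions of \cite[Thm.~2]{blm2026}, under its
hypotheses, from this one inequality and the mean value inequality. Beyond
calculus, we use only the existence, uniqueness, and continuation of
solutions.
\item The same argument covers measurable noise and initial errors on the
boundary of the tube without separate cases. It also relaxes the strict
tube-invariance condition of \cite{blm2026} to a nonstrict one.
\end{enumerate}

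The proof draws on known ideas. Perturbation bounds for contracting systems
are classical \cite{desoer1972,lohmiller1998}; see
\cite[Thm.~2.4]{tsukamoto2021} and \cite{davydov2022} for recent treatments.
Proving that a set is invariant by a linear differential inequality for the
distance to it is the method associated with the theorems of Bony and Brezis
\cite{bony1969,brezis1970,redheffer1972}. Balls with moving center and
radius are known as solution-tubes in existence theory; see
\cite{frigon2018} and its references. The closest argument that we know is
that of Lai et al.\ \cite[Lem.~1]{lai2026}, who confine a tracking error to
a moving polytope by comparing it with a nearest point of the polytope. Our
contribution is to apply this method to the ball whose radius is the ISS
estimate itself, so that a single computation yields both the estimate and
the invariance.

\section{Residual-corrected observers}\label{sec:observer}

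\subsection{System and residual}

We recall the setting of \cite{blm2026}. The system and its measurement are
\begin{equation}
 \dot x=f(x),\qquad m=h(x)+v,
\end{equation}
with $f:\R^{n_x}\to\R^{n_x}$ locally Lipschitz, $h:\R^{n_x}\to\R^{n_y}$
continuously differentiable, and $v$ a measurable disturbance. Trajectories
evolve in a compact, positively invariant set $\X$. An encoder
$\Th:\R^{n_x}\to\R^{n_z}$ and a target field
$\varphi:\R^{n_z}\times\R^{n_y}\to\R^{n_z}$ determine the residual
\begin{equation}\label{eq:residual}
 r(x):=\frac{\partial\Th}{\partial x}(x)f(x)-\varphi(\Th(x),h(x)).
\end{equation}

\subsection{Corrected dynamics and reconstruction}

Let $Q_0,Q:\R^{n_z}\to\R^{n_x}$ be continuous maps with
\begin{equation}\label{eq:exact}
 Q_0(\Th(x))=Q(\Th(x))=x,\qquad x\in\X.
\end{equation}
The observer is
\begin{equation}\label{eq:observer}
 \dot z=F(z,m):=\varphi(z,m)+r(Q_0(z)),\quad \hat x=Q(z).
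\end{equation}
As in \cite{blm2026}, the field $F$ is taken to be continuous. The neural
parameterization of these maps plays no role in the analysis.

\section{ISS analysis by a moving ball}\label{sec:theory}

\subsection{Notation and standing assumptions}\label{sec:standing}

Fix a symmetric positive definite matrix $P$, and write
$\ip{a}{b}=a^\top Pb$ and $\norm{a}_P=\ip{a}{a}^{1/2}$. The symbol
$\norm{\cdot}_2$ stands for the Euclidean or spectral norm, and
$\norm{v}_{\infty,[0,t]}$ and $\norm{v}_\infty$ for the essential suprema of
$\norm{v}_2$ on $[0,t]$ and $[0,\infty)$. For fixed $R,\vbar>0$, define the
compact sets
\begin{align*}
 \mathcal Z_R&:=\{\Th(x)+e: x\in\X,\ \norm{e}_P\le R\},\\
 \M&:=\{h(x)+w: x\in\X,\ \norm{w}_2\le\vbar\}.
\end{align*}

We keep the regularity hypotheses of \cite[Thm.~2]{blm2026}. The encoder is
$C^1$ near $\X$. On an open set $\mathcal U\supset\mathcal Z_R$, the map $Q$
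is $C^1$, and $F$ is $C^1$ in $z$ uniformly over $m\in\M$. We use this
uniformity only in that $J:=\partial F/\partial z$ is bounded on compact
subsets of $\mathcal U\times\M$. By compactness, there are $R'>R$ and
$K\ge0$ such that $\mathcal Z_{R'}\subset\mathcal U$ and
\begin{equation}\label{eq:K}
 \norm{J(z,m)a}_P\le K\norm{a}_P
\end{equation}
for all $z\in\mathcal Z_{R'}$, $m\in\M$, and $a\in\R^{n_z}$.

When $\norm{v}_\infty\le\vbar$, we change $v$ on a null set so that
$\norm{v(t)}_2\le\vbar$ for all $t$. On the open ball $\norm{e}_P<R'$, the
differential equation for the latent error $e=z-\Th(x)$ then has a
right-hand side that is bounded, measurable in $t$, and $K$-Lipschitz in
$e$. For each initial value, such an equation has a unique maximal, locally
absolutely continuous solution in this ball. It is defined on an interval
$[0,t^*)$, and $t^*=\infty$ if it stays in a compact subset of the ball
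\cite[Appendix~C]{sontag1998}.

\subsection{The ISS theorem}

The following is \cite[Thm.~2]{blm2026}, except that equality is allowed in
\eqref{eq:residence}. The contraction condition there is written at the
points $\Th(x)+se$ with $s\in[0,1]$ and $\norm{e}_P\le R$, which are exactly
the points of $\mathcal Z_R$.

\begin{theorem}[ISS on a contracting tube]\label{thm:iss}
Assume \eqref{eq:exact} and the regularity of Section~\ref{sec:standing}.
Let $\alpha,L_Q>0$, let $\Delta:[0,\vbar]\to[0,\infty)$ be nondecreasing
with $\Delta(0)=0$, and suppose that the following hold:
\begin{enumerate}
\item \textbf{(Tube contraction)} For $z\in\mathcal Z_R$ and $m\in\M$,
\begin{equation}\label{eq:contract}
 J(z,m)^\top P+PJ(z,m)\preceq-2\alpha P.
\end{equation}
\item \textbf{(Noise forcing bound)} For $x\in\X$ and $\norm{w}_2\le\vbar$,
\begin{multline}\label{eq:forcing}
 \norm{F(\Th(x),h(x)+w)-F(\Th(x),h(x))}_P\\
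 \le\Delta(\norm{w}_2).
\end{multline}
\item \textbf{(Reconstruction sensitivity)} For $z\in\mathcal Z_R$,
\begin{equation}\label{eq:gain}
 \Bigl\lVert\frac{\partial Q}{\partial z}(z)P^{-1/2}\Bigr\rVert_2\le L_Q.
\end{equation}
\end{enumerate}
Suppose also that
\begin{equation}\label{eq:residence}
 \Delta(\vbar)\le\alpha R.
\end{equation}
Take any trajectory $x(\cdot)$ in $\X$, any measurable $v$ with
$\norm{v}_\infty\le\vbar$, and any $z(0)$ with $\norm{e(0)}_P\le R$, where
$e=z-\Th(x)$. Set
\[
 \beta(t):=\ee^{-\alpha t}\norm{e(0)}_P
 +(1-\ee^{-\alpha t})\frac{\Delta(\norm{v}_{\infty,[0,t]})}{\alpha}.
\]
Then the solution of \eqref{eq:observer} exists for all $t\ge0$, and
\begin{align}
 \norm{e(t)}_P&\le\beta(t)\le R,\label{eq:latent}\\
 \norm{\hat x(t)-x(t)}_2&\le L_Q\,\beta(t).\label{eq:state}
\end{align}
In particular, the tube $\norm{e}_P\le R$ is robustly positively invariant,
the estimation error tends to zero exponentially if $v\equiv0$, and in
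general
\begin{equation}\label{eq:ultimate}
 \limsup_{t\to\infty}\norm{\hat x(t)-x(t)}_2\le L_Q\Delta(\vbar)/\alpha.
\end{equation}
\end{theorem}

\begin{proof}
Put $y=\Th(x)$. The chain rule and
\eqref{eq:residual}--\eqref{eq:observer} give
$\dot y=\varphi(y,h(x))+r(x)=F(y,h(x))$.

\emph{Step 1 (the radius).} The function $\delta(t):=\Delta(\norm{v(t)}_2)$
is bounded and measurable because $\Delta$ is monotone. Let
\begin{equation}\label{eq:radius}
 u(t):=\ee^{-\alpha t}\norm{e(0)}_P
 +\int_0^t\ee^{-\alpha(t-s)}\delta(s)\,ds,
\end{equation}
so that $\dot u=\delta-\alpha u$ almost everywhere. Monotonicity of $\Delta$
gives $0\le u\le\beta$. Also $\beta\le R$, since by \eqref{eq:residence}
$\beta(t)$ is a convex combination of two numbers in $[0,R]$.

\emph{Step 2 (the excess).} Let $d:=\norm{e}_P-u$ on $[0,t^*)$. Where $d>0$,
we have $e\ne0$ and $z=y+(u+d)n$ with $n:=e/\norm{e}_P$. At almost every
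such time,
\begin{align}
 \dot u+\dot d
 &=\ip{n}{F(z,m)-F(y,h(x))}\notag\\
 &=\ip{n}{F(y,m)-F(y,h(x))}\notag\\
 &\qquad+\int_0^{u+d}\ip{n}{J(y+\rho n,m)\,n}\,\mathrm d\rho\notag\\
 &\le\delta-\alpha u+Kd.\label{eq:key}
\end{align}
Here the first term is at most $\delta$ by \eqref{eq:forcing}. The integrand
is at most $-\alpha$ on $[0,u]\subset[0,R]$ by \eqref{eq:contract}, and at
most $K$ on $[u,u+d]\subset[0,R']$ by \eqref{eq:K}. Thus $\dot d\le Kd$ at
these times, and the locally absolutely continuous function
$V:=\ee^{-2Kt}\max\{d,0\}^2$ satisfies
\[
 \dot V=2\ee^{-2Kt}\max\{d,0\}\,(\dot d-Kd)\le0
\]
almost everywhere on $[0,t^*)$. Since $V(0)=0$, we get $V\equiv0$, that is,
$\norm{e}_P\le u\le\beta\le R$. As $R<R'$, this gives $t^*=\infty$ and
\eqref{eq:latent}.

\emph{Step 3 (the estimate).} By \eqref{eq:latent}, the segment from $y$ to
$z$ lies in $\mathcal Z_R$. The mean value inequality, \eqref{eq:exact}, and
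\eqref{eq:gain} give
\[
 \norm{\hat x-x}_2=\norm{Q(z)-Q(y)}_2\le L_Q\norm{e}_P,
\]
which proves \eqref{eq:state}. The remaining claims are read off from the
formula for $\beta$.
\end{proof}

\begin{remark}[Convolution bound]
The proof gives \eqref{eq:latent} and \eqref{eq:state} with $u$ in place of
$\beta$. This is the familiar convolution form of the ISS estimate for
contracting systems \cite{desoer1972,davydov2022}, here under the local
hypotheses of Theorem~\ref{thm:iss}. The auxiliary constants $K$ and $R'$
appear in none of the bounds and never have to be computed.
\end{remark}

\section{Comparison and example}\label{sec:comparison}

\subsection{Comparison with the usual argument}

The proof in \cite{blm2026} is built on the inequality
\begin{equation}\label{eq:usual}
 D^+\norm{e}_P\le-\alpha\norm{e}_P+\delta,
\end{equation}
where $D^+$ is the upper right Dini derivative. The general estimates in
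\cite{tsukamoto2021,davydov2022} rest on inequalities of the same form. To
derive \eqref{eq:usual} from \eqref{eq:contract}, one needs the whole
segment from $y$ to $z$ to lie in the contraction region, which in
Theorem~\ref{thm:iss} is part of the conclusion. Inequality \eqref{eq:key}
asks this only of the initial piece of length $u$.
Table~\ref{tab:comparison} lists the work that is saved. Both routes need
the continuation theorem to obtain a solution for all $t\ge0$.

\begin{table}[t]
\caption{Ingredients of the two proofs}
\label{tab:comparison}
\centering
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lll}
\toprule
Task & Proof in \cite{blm2026} & Present proof\\
\midrule
Times with $e=0$ & Dini derivative & do not arise, as $d>0$\\
Integration in time & comparison lemma & $V$ is nonincreasing\\
Tube invariance & exit-time argument & $u\le R$\\
Noise condition & $\Delta(\vbar)<\alpha R$ & $\Delta(\vbar)\le\alpha R$\\
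\bottomrule
\end{tabular}
\end{table}

The present proof also avoids a delicate point. For measurable noise,
\eqref{eq:usual} is derived only at almost every time spent in the tube, yet
Step~4 of the proof in \cite{blm2026} uses it at one particular time, the
first exit time. If $\norm{e(0)}_P<R$, the integrated bound can be used
instead. If $\norm{e(0)}_P=R$, the almost-everywhere inequality alone does
not exclude an immediate exit: the function $R+t$ satisfies it vacuously,
since it is at most $R$ only at $t=0$. That route can be completed by an
additional continuity argument just outside the tube. No such addition is
needed for \eqref{eq:key}, which holds on both sides of the boundary.

\subsection{A scalar example}

The constants in Theorem~\ref{thm:iss} cannot be improved in general. In
dimension one, take $f=0$, $\X=\{0\}$, and $\varphi(z,m)=\alpha(m-z)$, and
let $h$, $\Th$, $Q_0$, and $Q$ be the identity. Then $r=0$, and
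\eqref{eq:contract}--\eqref{eq:gain} hold with $P=1$, $L_Q=1$, and
$\Delta(s)=\alpha s$. For $v\equiv\vbar$ and $z(0)\in[0,R]$,
\[
 \hat x(t)-x(t)=e(t)=\ee^{-\alpha t}z(0)+(1-\ee^{-\alpha t})\vbar=\beta(t).
\]
Hence the error bounds are attained. If \eqref{eq:residence} fails, then
$\vbar>R$ and the error leaves the tube.

\section{Conclusion}\label{sec:conclusion}

We have proved the ISS theorem of \cite{blm2026} by showing that the latent
error never exceeds the radius \eqref{eq:radius}. Because contraction is
used only within that radius, invariance of the tube follows from the error
bound and needs no proof of its own. The result still requires contraction
on the tube and an initial error inside it. Verifying these conditions for a
trained network is a separate problem that we have not addressed.

\end{document}
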